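# The Price of Being Generative: Large Margins under Missing Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid generative-discriminative classifiers are meant to combine the margins of an SVM with the ability of a joint distribution to marginalize missing features. We show that no model with tractable inference can achieve this in general, whatever its architecture and however it is trained. Assuming one-way functions, we construct data for which, on every occurring pattern of observed features, a linear function of four features separates the classes with unit margin, while every tractable joint distribution has log-loss bounded away from zero. No requirement on the likelihood is involved. Under a slightly stronger assumption, a constant gap to an efficient discriminative classifier persists when features are deleted independently at any fixed rate. Sub-normalized models can restore the margins, but for $N$ features this can cost $\Theta(N)$ nats of likelihood and leave the model worse than the uniform distribution. The obstacle is purely computational: without a limit on inference time, one model can match any given generative model and any given classifiers for all $2^N$ patterns.

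## 1. Introduction

A classifier can be obtained in two ways. A discriminative method fits the map from features to labels, and a generative method fits a joint distribution and conditions on the features. The usual argument for the second way is missing data. Through marginalization, a joint distribution provides a classifier for each subset of the features, whereas a discriminative classifier has to be retrained or fed with imputed values.

Hybrid learning tries to have both advantages. Peharz et al. (2013) train a Bayesian network (BN) with an SVM-type objective whose norm term is the negative log-likelihood, using the sub-normalization constraints of Guo et al. (2005). Their experiments show a trade-off: margins are paid for with likelihood and with robustness to missing features. Similar aims have been pursued with tensorial mixtures (Sharir et al., 2016), sum-product networks (Peharz et al., 2018), and naive Bayes models conforming to a logistic regression (Khosravi et al., 2019). It is natural to blame the trade-off on a small model class. For complete data this is correct, since any feature model $Q_0(\mathbf z)$ and any classifier $h(c|\mathbf z)$ can be multiplied. Is there likewise always a tractable generative model which classifies *incomplete* data as well as discriminative methods do?

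Known hardness results do not decide this question. Inference in a given BN is hard (Cooper, 1990; Dagum & Luby, 1993), and so is averaging a given logistic regression over a given naive Bayes model (Khosravi et al., 2019). It is hard to fit a fixed structure to a set of queries (Greiner et al., 1997), and to decide whether given probabilities are consistent (Georgakopoulos et al., 1988). Recent work studies the compatibility of given conditionals and their projection onto coherent ones (Emerson, 2026; Wu et al., 2026). Long et al. (2007) separate discriminative learners from generative learners which model each class from its own examples. These results leave open that *some other* joint distribution, perhaps discriminatively trained and far from the truth, is tractable and classifies equally well. This is exactly the freedom which hybrid learning exploits.

In this paper, we show that such a distribution need not exist, even when sparse linear SVMs are perfect. We also obtain a gap for randomly deleted features, and we determine the worst-case order of the likelihood which sub-normalized models must give up to escape the lower bound. The bounds hold for every representation, for approximate inference, and for unlimited data and training time. They concern predicted probabilities, i.e. the log-loss and the probabilistic margin, and not the bare classification rate. They rest on one-way functions, which are essentially necessary for such a separation.

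Section 2 introduces the notation. Section 3 shows that unrestricted models face no trade-off. Section 4 contains the main results, Theorems 2–4. Section 5 identifies a case in which tractable models do suffice, and Section 6 concludes. The proofs are in the Appendix.

## 2. Background and Notation

The class variable $C$ takes values in $\{-1,+1\}$, and the features $\mathbf Z=(Z_1,\dots,Z_N)$ are discrete. Their true distribution is $P$. A *pattern* $S\subseteq\{1,\dots,N\}$ is the set of observed features, and $\mathbf z_S$ denotes their state. At test time, $S$ is drawn from a distribution $\mu$, independently of $(C,\mathbf Z)$. Thus features are missing completely at random. Logarithms are natural.

A *classifier* $h$ specifies a distribution $h(\cdot|\mathbf z_S)$ for each pattern and state, with no relation required between different patterns. Its log-loss and its soft error are

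$$L_\mu(h)=\mathbb E[-\log h(C|\mathbf Z_S)],\qquad \mathrm{err}_\mu(h)=\mathbb E[h(-C|\mathbf Z_S)]. \tag{1}$$

We write $L_S$ for the log-loss on a fixed pattern. The probabilistic margin is $\delta=h(C|\mathbf Z_S)/h(-C|\mathbf Z_S)$ (Guo et al., 2005), so that $h(-C|\mathbf Z_S)=1/(1+\delta)$. Consequently,

$$\mathrm{err}_\mu(h)\ge\varepsilon\quad\Longrightarrow\quad L_\mu(h)\ge\varepsilon\ \text{ and }\ \Pr[\delta<2/\varepsilon]\ge\varepsilon/2. \tag{2}$$

A *model* is a joint distribution $Q$ on the state space of $(C,\mathbf Z)$, with $Q(\mathbf z)>0$ whenever $P(\mathbf z)>0$. It classifies by its posteriors $Q(c|\mathbf z_S)$, and its negative log-likelihood is $\mathrm{nL}(Q)=\mathbb E[-\log Q(C,\mathbf Z)]$. In a *sub-normalized model*, each feature has an additional state $\bot$ which never occurs in the data. This state holds the mass which is missing from a sub-normalized probability table.

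We consider sequences $P_n$ with a growing number $N$ of features, and usually drop the index $n$. A sequence is *samplable* if randomized circuits of size $\mathrm{poly}(N)$ generate it.

**Definition 1.** *Models $Q_n$ are* tractable *if for every $\eta>0$ there is a polynomial $p$ with the following property. For every $n$ and every pattern $S$, some circuit of size $p(N)$ computes $Q_n(+1|\mathbf Z_S)$ within $\pm\eta$, with probability at least $1-\eta$ under $P_n$.*

This is a weak requirement, since it asks only for approximate class posteriors on typical inputs. It is met by BNs of bounded treewidth with or without hidden variables, by sum-product networks of polynomial size, and by every model which admits efficient conditional sampling.

*One-way functions* are efficiently computable functions which polynomial-size circuits invert only with negligible probability. We call them *quasi-polynomially secure* if this holds for circuits of size $n^{O(\log n)}$.

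## 3. Unrestricted Models Face No Trade-off

We first show that being a joint distribution costs almost nothing statistically. The proof is an instance of defensive forecasting with several loss functions (Chernov et al., 2010).

**Theorem 1.** *Let $Q_0$ be a strictly positive joint distribution, and let $(\mu_j,h_j)$, $j=1,\dots,J$, be pairs of a pattern distribution and a classifier. There is a randomized learner which, for every $P$, maps $M$ i.i.d. samples to a model $Q$ with*

$$\mathbb E\,\mathrm{nL}(Q)\le \mathrm{nL}(Q_0)+\frac{\log 2}{M},\qquad \mathbb E\,L_{\mu_j}(Q)\le L_{\mu_j}(h_j)+\frac{\log 2J}{M}\quad\text{for all } j.$$

With one classifier for each of the $2^N$ patterns, $O(N/\varepsilon)$ samples suffice to match all of them, and the likelihood of $Q_0$, up to $\varepsilon$ in expectation. The theorem provides no efficient way to evaluate $Q$.

## 4. The Price of Tractability

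Suppose that $\mathbf z_B$ has been observed. Let $A_1,\dots,A_m$ be groups of missing features, and let $\mathcal V_j$ be a set of states of group $j$. For a completion $\mathbf z$ of $\mathbf z_B$, let $V(\mathbf z)$ count the groups with $\mathbf z_{A_j}\in\mathcal V_j$. For every label $a$,

$$\sum_{\mathbf z}Q(a,\mathbf z|\mathbf z_B)\,V(\mathbf z)=\sum_j\sum_{\mathbf v\in\mathcal V_j}Q(\mathbf v|\mathbf z_B)\,Q(a|\mathbf z_B,\mathbf v)\le\sum_j\sum_{\mathbf v\in\mathcal V_j}Q(a|\mathbf z_B,\mathbf v). \tag{3}$$

Think of $\mathcal V_j$ as the states which refute $a$, and suppose that every completion refutes $a$ in many groups. By (3), a model which responds properly to each refutation must reject $a$ *before it sees any of them*. Separate classifiers for the individual patterns have no such obligation. We arrange that rejecting $a$ in advance amounts to breaking a cryptographic commitment.

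**Lemma 1.** *Assume that one-way functions exist. There are constants $\kappa>0$ and $\Delta$, 3-CNF formulas $\psi(a,\mathbf y,\mathbf w)$ with $m$ clauses, $n\le m\le\mathrm{poly}(n)$, and polynomial-size samplers of triples $(C,\mathbf Y,\mathbf W)$, such that:*

1. *$C$ is uniform, and polynomial-size circuits predict it from $\mathbf Y$ with probability at most $1/2+o(1)$.*
2. *$(C,\mathbf Y,\mathbf W)$ satisfies all clauses.*
3. *For every $\mathbf w$, the triple $(-C,\mathbf Y,\mathbf w)$ violates at least $\kappa m$ clauses.*
4. *$\mathbf y$ and $\mathbf w$ have at most $3m$ bits each, and each bit of $\mathbf w$ occurs in at most $\Delta$ clauses.*

*Under quasi-polynomial security, item 1 holds for circuits of size $n^{O(\log n)}$.*

**Lemma 2.** *Let the features be generated from $(C,\mathbf Y,\mathbf W)$, and let item 1 hold for circuits of size $\mathrm{poly}(N)$. Consider patterns $B$ for which the law of $\mathbf Z_B$ given $(C,\mathbf Y)$ depends only on $\mathbf Y$, and can be sampled from $\mathbf Y$ within a common $\mathrm{poly}(N)$ size bound. If $Q$ is tractable, normalized or not, then $\mathbb E\,Q(-C|\mathbf Z_B)\ge1/4$ for all large $n$ and all such $B$.*

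### 4.1. Comparison with Linear SVMs

**Theorem 2.** *Assume that one-way functions exist. There are a constant $\varepsilon>0$, samplable distributions $P_n$ with binary features, and pattern distributions $\mu_n$, such that:*

*(a) For every $S$ in the support of $\mu_n$, an affine function $f_S$ of at most four observed features, with coefficients bounded by a constant, satisfies $C\,f_S(\mathbf Z_S)\ge1$ with probability one.*

*(b) Every tractable sequence of models has $\mathrm{err}_{\mu_n}(Q_n)\ge\varepsilon$ for all large $n$.*

By (a), an SVM retrained on the observed features has a solution with bounded norm and no slack. Scaling $f_S$ gives a logistic classifier with arbitrarily large probabilistic margins and arbitrarily small log-loss. By (b) and (2), no tractable model has either property, even if it gives up all of its likelihood.

Some assumption is needed here. The true distribution is a model with soft error zero, so (b) implies that $P_n$ is not tractable. For suitable patterns, the map from the coins of the sampler to $\mathbf Z_S$ is then hard to invert distributionally for infinitely many $n$. This yields functions which are one-way for infinitely many input lengths (Impagliazzo & Luby, 1989).

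### 4.2. Randomly Missing Features

In Theorem 2, features are missing in groups. Experiments usually delete them at random. Let $\mu_\rho$ observe each feature independently with probability $\rho$.

**Theorem 3.** *Assume that quasi-polynomially secure one-way functions exist. For every $\rho\in(0,1)$ there are a constant $\varepsilon>0$, samplable distributions $P_n$ with at most three states per feature, and classifiers $h_n$ computed by circuits of size $\mathrm{poly}(N)$, such that every tractable sequence of models satisfies*

$$L_{\mu_\rho}(Q_n)\ge L_{\mu_\rho}(h_n)+\varepsilon\qquad\text{for all large } n.$$

The difficulty is that a constant fraction of all features is now visible. A typical pattern must often hide the label, and yet be only three observations away from each of many refutations. Two lemmas achieve this. The first replaces the clauses by constraints whose partial observation gives no information. A *labelling* of a graph assigns values $x_{uv}=-x_{vu}\in\mathbb Z_3$ to its edges.

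**Lemma 3.** *In the setting of Lemma 1 there are a constant $\kappa'>0$ and a simple graph $\mathcal H$ with $O(m)$ edges. Each triangle requires its sum to be zero, or to be nonzero, depending on at most one bit of $(a,\mathbf y)$. Moreover:*

1. *For $(-C,\mathbf Y)$, every labelling violates at least a fraction $\kappa'$ of the triangles.*
2. *Given $(C,\mathbf Y,\mathbf W)$, one can efficiently sample a labelling which satisfies all triangles for $(C,\mathbf Y)$. It is uniform on every forest, and on every triangle it is uniform subject to the constraint.*

The second lemma hides a value behind many features. Consider a read-once AND/OR formula whose leaves are features, a leaf being true if it is observed. We call the formula *critical* if it is false, but observing one more leaf would make it true.

**Lemma 4.** *For all $\rho,\eta\in(0,1)$ there is a constant $K\ge1$ with the following property. For every large $d$ there is a read-once AND/OR formula $F$ with $2^{O(d^2)}$ leaves, whose minimal satisfying sets all have the same size $D\ge2^d$. Under $\mu_\rho$, it is true with probability at most $K/D$ and critical with probability at least $1-\eta$.*

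### 4.3. Sub-normalization and Likelihood

For complete data and suitable structures, Peharz et al. (2013) show that allowing sub-normalized parameters does not change the optimum. With missing features the situation is different. A sub-normalized model can explain the missing features by $\bot$ and thereby recognize the pattern, much as an out-of-range imputation value does (Josse et al., 2019). This restores the margins, but the model pays for encoding the pattern. A family of patterns is an *antichain* if no member contains another, e.g. if all have the same size.

**Theorem 4.** *(a) Let $\mathcal S$ be an antichain of $J$ patterns, $h$ an efficiently computable classifier, and $Q_0$ a positive model with efficient conditional sampling. For every $\varepsilon\in(0,1)$ there is a tractable sub-normalized model with*

$$Q(c|\mathbf z_S)\ge(1-\varepsilon)\,h(c|\mathbf z_S)\ \text{ for all } S\in\mathcal S,\qquad \mathrm{nL}(Q)\le\mathrm{nL}(Q_0)+\log(J/\varepsilon).$$

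*(b) Assume that one-way functions exist. There are constants $\varepsilon,\beta>0$, samplable distributions $P_n$ with binary features, and pattern distributions $\mu_n$ supported on antichains, with the following properties. On every occurring pattern, $C$ is a function of $O(1)$ observed features. For every tractable sequence of sub-normalized models and all large $n$,*

$$\mathrm{err}_{\mu_n}(Q_n)\ge\varepsilon\qquad\text{or}\qquad \mathrm{nL}(Q_n)\ge(N+1)\log2+\beta N.$$

The uniform distribution has $\mathrm{nL}=(N+1)\log 2$, and $J\le2^N$. The two parts therefore match up to a constant factor. For the data in (b), any two of the following can be attained: tractability, large margins, and the likelihood of the best naive Bayes model. All three cannot.

## 5. When Tractable Models Suffice

Theorem 2 uses very simple classifiers, and Theorem 3 uses very simple missingness. The two cannot be combined. Let $H$ denote entropy, and let $H_k(S)=\min\{H(C|\mathbf Z_A):A\subseteq S,\ |A|\le k\}$ be the best log-loss attainable from $k$ observed features.

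**Proposition 1.** *For all $k$, $\rho>0$ and $\varepsilon>0$ there is a constant $\Gamma$ with the following property. For every $P$ there is a set $U$ of at most $\Gamma$ features such that, for every model $Q_0$, the model $Q(c,\mathbf z)=P(c,\mathbf z_U)\,Q_0(\mathbf z_{U^c})$ satisfies*

$$\mathrm{nL}(Q)\le\mathrm{nL}(Q_0)+H(C,\mathbf Z_U),\qquad L_\mu(Q)\le\mathbb E_{S\sim\mu}H_k(S)+\varepsilon$$

*for every $\mu$ which observes the features independently with probabilities at least $\rho$.*

For bounded alphabets, the posteriors of $Q$ come from a table of constant size, and the loss in likelihood does not grow with $N$. The proposition also covers logistic regressions on binary features with $\ell^1$-norm at most $b$, retrained for each pattern. Indeed, by Maurey's sampling argument, $k$ randomly drawn terms estimate the linear score without bias and with variance at most $b^2/k$. Since the logistic loss has curvature at most $1/4$, this increases it by at most $b^2/(8k)$.

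## 6. Conclusion

The trade-off seen in hybrid learning cannot be removed in general by a richer model class. With missing features, a joint distribution must anticipate what the unobserved features could show, and this can be intractable even when each single classification problem is trivial. A tractable model then loses its margins or, if it is sub-normalized, up to a linear amount of likelihood. The constants in our lower bounds are small and the distributions are artificial. It remains open how large the gap can be, and whether a similar gap exists for the classification rate.

## Appendix

*Proof of* **Theorem 1**. For positive $Q$ and $\mathbf x=(c,\mathbf z)$, define

$$r_0(Q,\mathbf x)=\frac{Q_0(\mathbf x)}{Q(\mathbf x)},\qquad r_j(Q,\mathbf x)=\sum_S\mu_j(S)\frac{h_j(c|\mathbf z_S)}{Q(c|\mathbf z_S)}.$$

Each $r_j$ has mean one under $Q$. Let $\boldsymbol\pi$ be a probability vector with $\pi_0>0$. The map $Q\mapsto Q\sum_j\pi_jr_j(Q,\cdot)$ is continuous and sends the compact convex set of distributions $Q\ge\pi_0Q_0$ into itself. By Brouwer's theorem it has a fixed point, which satisfies

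$$\sum_j\pi_j\,r_j(Q,\mathbf x)=1\quad\text{for all }\mathbf x. \tag{4}$$

Start with $\pi_0=1/2$ and $\pi_j=1/(2J)$ for $j\ge1$. In round $i$, take a fixed point $Q^i$, read the sample $\mathbf x^i$, and multiply each $\pi_j$ by $r_j(Q^i,\mathbf x^i)$. By (4), $\boldsymbol\pi$ remains a probability vector, and $\pi_0$ remains positive. Hence $\sum_{i=1}^M\log r_j(Q^i,\mathbf x^i)$ is at most $\log2$ for $j=0$, and at most $\log 2J$ otherwise.

The sample $\mathbf x^i$ is independent of $Q^i$. Given $Q^i$, the mean of $\log r_0$ is $\mathrm{nL}(Q^i)-\mathrm{nL}(Q_0)$. By Jensen's inequality, the mean of $\log r_j$ is at least $L_{\mu_j}(Q^i)-L_{\mu_j}(h_j)$. Output $Q^i$ for a uniformly random $i$. □

*Proof of* **Lemma 1**. We use three known results.

- One-way functions yield a pseudorandom generator $G:\{0,1\}^n\to\{0,1\}^{3n}$ (Håstad et al., 1999). The reduction has polynomial overhead, so it also preserves quasi-polynomial security.
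- For every $\delta_0>0$ there are $\kappa_0>0$ and a polynomial-time map from circuits $\Phi(\mathbf x)$ to 3-CNF formulas in $\mathbf x$ and auxiliary variables, as follows. If $\Phi$ accepts $\mathbf x$, satisfying auxiliary values can be computed in polynomial time. If $\mathbf x$ differs from every accepted string in at least a fraction $\delta_0$ of its positions, every choice of auxiliary values violates at least a fraction $\kappa_0$ of the clauses (Ben-Sasson et al., 2006; Dinur, 2007).
- The occurrences of a variable can be replaced by separate copies, tied by equality clauses along a constant-degree expander. This bounds the number of occurrences, increases the size by a constant factor, and preserves the minimum number of violated clauses (Papadimitriou & Yannakakis, 1991).

Following Naor (1991), fix $\sigma\in\{0,1\}^{3n}$ which is none of the at most $2^{2n}$ strings $G(\mathbf r)\oplus G(\mathbf r')$. Put $G_{+1}(\mathbf r)=G(\mathbf r)$ and $G_{-1}(\mathbf r)=G(\mathbf r)\oplus\sigma$. These maps have disjoint images, and both are pseudorandom. Let $\mathrm{Enc}$ be an efficient binary code of length $n'\ge 3n$ and constant relative distance $\delta_1$. Draw $C$ and $\mathbf r$ uniformly, and set $\mathbf Y=\mathrm{Enc}(G_C(\mathbf r))$. This gives item 1.

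Let $\Phi$ accept exactly the strings $(a,\dots,a,\ \mathrm{Enc}(G_a(\mathbf r)),\ \mathbf r)$, with $a$ repeated $n'$ times. For any $\mathbf r'$, the string $(-C,\dots,-C,\mathbf Y,\mathbf r')$ differs from every accepted string in at least $\delta_1n'$ of its at most $3n'$ positions. Apply the second result, identify the copies of $a$, and let $\mathbf w$ consist of $\mathbf r$ and the auxiliary variables. Then apply the third result to $\mathbf w$. Repeat the formula with fresh copies of $\mathbf w$ until $m\ge n$, and delete all bits which occur in no clause. Items 2–4 follow. □

*Proof of* **Lemma 2**. Given $\mathbf Y$, sample $\mathbf Z_B$, run the circuit of Definition 1 with $\eta=1/10$, and draw a label from the estimated posterior. This predictor errs with probability at most $\mathbb E\,Q(-C|\mathbf Z_B)+1/5$. By item 1, it errs with probability at least $1/2-o(1)$. Apply this to the worst $B$ for each $n$. □

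*Proof of* **Theorem 2**. Draw $(C,\mathbf Y,\mathbf W)$ as in Lemma 1. The features are $\mathbf Y$ and two blocks $(\mathbf W^a,R^a_1,\dots,R^a_m)$, one for each $a\in\{-1,+1\}$. We set $\mathbf W^C=\mathbf W$ and draw $\mathbf W^{-C}$ uniformly. If $(a,\mathbf Y,\mathbf W^a)$ satisfies clause $j$, then $R^a_j=C$. Otherwise, $R_j^a$ is an independent uniform sign.

Let the group $A^a_j$ consist of $R^a_j$ and the bits of $\mathbf W^a$ in clause $j$. The pattern $S^a_j$ contains $\mathbf Y$ and $A^a_j$, and $\mu$ is uniform on these $2m$ patterns.

(a) We have $C=a$ if and only if clause $j$ is satisfied in block $a$ and $R^a_j=a$. Let $u_1,u_2,u_3\in\{0,1\}$ be the literals of that clause, with repetitions if it is shorter. Then

$$f=a\,\big(2(u_1+u_2+u_3)+6\cdot\mathbb 1(R^a_j=a)-7\big)$$

satisfies $Cf\ge1$.

(b) Condition on $(C,\mathbf Y)$ and put $a=-C$. Let $\mathcal V_j$ be the set of states of $A^a_j$ which violate clause $j$. Each of them has conditional probability at least $1/16$ under $P$, because $\mathbf W^a$ is uniform and $R^a_j$ is uniform when the clause is violated. By item 3 of Lemma 1, every completion has $V\ge\kappa m$. Hence (3) gives

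$$\kappa m\,Q(-C|\mathbf Y)\le16\sum_j\mathbb E\big[Q(-C|\mathbf Z_{S^a_j})\,\big|\,C,\mathbf Y\big]. \tag{5}$$

Add the nonnegative terms of the other block to the right-hand side and take expectations. This yields $\kappa\,\mathbb E\,Q(-C|\mathbf Y)\le32\,\mathrm{err}_\mu(Q)$. By Lemma 2, $\mathrm{err}_\mu(Q)\ge\kappa/128$. □

*Proof of* **Lemma 3**. We first use a standard reduction to colouring a graph $\mathcal G$ with colours in $\mathbb Z_3$. Edges require different colours unless stated otherwise. There is a vertex $o$, whose colour means "false". The other two colours mean "true".

- For each bit $w_i$, take a triangle $(w_i,\bar w_i,b_i)$ and the edge $b_io$. In a proper colouring, exactly one of $w_i,\bar w_i$ is false.
- For each occurrence of a literal of $(a,\mathbf y)$, take a new vertex joined to $o$. This edge requires different colours if the literal is true, and equal colours otherwise.
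- An OR gate on vertices $u,v$ is a new triangle $(p,p',g)$ with edges $pu$ and $p'v$. If $u$ and $v$ have the same colour, the output $g$ must have it too. In any case, $g$ can be given the colour of either input. For each clause, combine its literals by two OR gates and join the final output to $o$.

A satisfying assignment gives a valid colouring $\chi$. Conversely, read an assignment off any colouring. Each violated clause entails a violated edge in its own gadget or in the gadget of one of its variables, and each edge is charged at most $\Delta$ times. So for $(-C,\mathbf Y)$, every colouring violates at least $\kappa m/\Delta$ edges. All vertices except $o$ have bounded degree, so $\mathcal G$ has $O(m)$ edges and triangles.

Form $\mathcal H$ by adding two non-adjacent vertices $s,s'$, each joined to all vertices of $\mathcal G$. It has $O(m)$ triangles. The triangle $(s,u,v)$ requires a nonzero sum if the edge $uv$ requires different colours. All other triangles require sum zero.

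Given a labelling $x$, define $\chi(v)=x_{sv}-x_{s'v}$. The sums around $(s,u,v)$ and $(s',u,v)$ differ by $\chi(u)-\chi(v)$. Thus every edge violated by $\chi$ lies in a violated triangle through $s$ or $s'$. This proves item 1.

For item 2, take a valid colouring $\chi$ and multiply it by a uniform sign, as in the zero-knowledge proof of Goldreich et al. (1991). Draw independent uniform potentials $\pi_v\in\mathbb Z_3$ for all vertices of $\mathcal H$. Set $x_{uv}=\pi_v-\pi_u$, and add $\chi(v)$ to each $x_{sv}$. The potentials make $x$ uniform on every forest, independently of the sign. All triangles are satisfied, and the sign makes each nonzero sum uniform on $\{-1,+1\}$. □

*Proof of* **Lemma 4**. We iterate a formula near its unstable fixed point, as in Valiant (1984). Choose $k=\Theta(d)$ with $p_0:=\rho^k\le8^{-d}$, and put $t=\lfloor1/p_0\rfloor$. Let $F_0$ be the AND of $k$ leaves. Let $F_{i+1}$ be the OR of $t$ terms, each the AND of two fresh copies of $F_i$. The minimal satisfying sets of $F_d$ have size $D=k2^d$.

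Let $p_i$ and $u_i$ be the probabilities that $F_i$ is true and critical, respectively. Then $u_0=kp_0(1-\rho)/\rho$. A term of $F_{i+1}$ is true with probability $p_i^2$ and critical with probability $2p_iu_i$. The union bound gives $p_i\le p_0$ and $u_i\le2^iu_0$.

For lower bounds, count only the outcomes in which one term is true, or critical, and all other terms are neither. For $i<d$, the other terms are neither with probability at least $1-p_0-2^du_0$. Also $tp_0\ge1-p_0$. With $\theta=2p_0+2^du_0$, we obtain

$$\frac{p_{i+1}}{p_0}\ge(1-\theta)\Big(\frac{p_i}{p_0}\Big)^2,\qquad \frac{u_{i+1}}{2^{i+1}u_0}\ge(1-\theta)\,\frac{p_i}{p_0}\cdot\frac{u_i}{2^iu_0}.$$

By induction, both $p_i/p_0$ and $u_i/(2^iu_0)$ are at least $(1-\theta)^{2^i-1}$. Since $2^d\theta\to0$, we get $u_d=(1-o(1))Dp_0(1-\rho)/\rho$.

Let $F$ be the OR of $\lceil K/(2Dp_0)\rceil$ copies of $F_d$. It has $2^{O(d^2)}$ leaves. Since $Dp_0\to0$, it is true with probability at most $K/D=o(1)$. Some copy is critical with probability at least $1-\exp(-K(1-\rho)/(2\rho))-o(1)$. A large constant $K$ proves the claim. □

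*Proof of* **Theorem 3**. *The data.* Let $\mathcal H$ have edge set $E$ and $\tau$ triangles. Take $F$, $D$ and $K$ from Lemma 4, with $\eta=\kappa'/30$ and $d=\lceil\log_2(n|E|^4)\rceil$. Put $\Lambda=\lceil D^3/\tau\rceil$, so that $D^3\le\Lambda\tau\le2D^3$.

For each label $a$ there is a block of $\Lambda$ copies of $\mathcal H$, carrying the constraints for $(a,\mathbf Y)$. The copies in block $C$ are labelled independently as in item 2 of Lemma 3. The copies in block $-C$ are labelled uniformly.

The value of every edge of every copy is secret-shared along its own copy of $F$ (Benaloh & Leichter, 1988). An OR gate passes its value to all children, and an AND gate splits it into uniformly random summands in $\mathbb Z_3$. If the observed leaves satisfy $F$, the edge is *revealed*, and its value is the sum over any minimal satisfying set. Otherwise, the observed shares are independent of its value. The features are all these shares, together with $n$ repetitions of each bit of $\mathbf Y$. Thus $N=n^{O(\log n)}$.

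*The patterns.* Let $T_0\ge1$ be a constant, chosen at the end. Call a pattern *regular* if it shows every bit of $\mathbf Y$, reveals at most three edges in each copy, and reveals at most $T_0$ triangles in total. Some copy has four revealed edges with probability at most $2\Lambda(|E|K/D)^4=o(1)$. The expected number of revealed triangles is at most $2\Lambda\tau(K/D)^3\le4K^3$. Therefore

$$\mu_\rho(\text{not regular})\le4K^3/T_0+o(1). \tag{6}$$

Call a triangle *usable* if the formulas of its three edges are critical. Call a copy *ready* if it has no revealed edge and at most $\kappa'\tau/2$ unusable triangles. By Markov's inequality, a copy is ready with probability at least $4/5-o(1)$. A *base pattern* is a regular pattern which reveals no triangle and makes at least half of the copies in each block ready.

The copies are observed independently, and $\Lambda\to\infty$. No triangle is revealed with probability at least $(1-\tau K^3/D^3)^{2\Lambda}\ge e^{-8K^3}$, and the other requirements fail with probability $o(1)$. So base patterns have probability at least $e^{-8K^3}/2$ for large $n$.

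*The classifier.* In a regular pattern, the revealed edges of each copy form a forest or a triangle. By Lemma 3, given $(C,\mathbf Y)$, the revealed values are uniform subject to the constraints of the revealed triangles in block $C$. Thus $\mathbf Z_S$ can be simulated efficiently from $(C,\mathbf Y)$. For a base pattern it can be simulated from $\mathbf Y$ alone, so Lemma 2 applies.

For regular $S$, let $h(a|\mathbf z_S)$ be proportional to a product over the revealed triangles in block $a$. The factor is $0$ for a violated triangle, $3$ for a satisfied zero-sum constraint, and $3/2$ for a satisfied nonzero-sum constraint. For other patterns, and for the impossible states where both products vanish, let $h=1/2$. Let $I$ indicate that some revealed triangle is violated, and put

$$e(S)=\mathbb E\,[\,I\cdot Q(-C|\mathbf Z_S)\,].$$

On a regular pattern, $I=1$ implies $h(C|\mathbf Z_S)=1$.

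*A lower bound on $e(S)$.* Fix a base pattern $B$. For each critical edge, fix a *pivot*, i.e. a missing leaf which would reveal it, and a minimal satisfying set within $B$ and this pivot. Given $\mathbf z_B$, the sum over this set is a bijection from the state of the pivot to a value of the edge. An *extension* of $B$ adds the three pivots of a usable triangle in a ready copy. Extensions are regular.

Condition on $(C,\mathbf Y,\mathbf Z_B)$, and consider a ready copy in block $-C$. Every completion of $\mathbf Z_B$ assigns values to its critical edges through the pivots. Extend these arbitrarily to a labelling. By Lemma 3, at least $\kappa'\tau/2$ usable triangles are violated. Under $P$, the three pivots of a usable triangle are conditionally uniform on their $27$ states, because the edge values are uniform and $B$ does not reveal them.

Apply (3) with these triples of pivots as groups. Sum over the at least $\Lambda/2$ ready copies, add the nonnegative terms of the other block, and take expectations. With Lemma 2, this gives

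$$27\sum_{S\text{ extends }B}e(S)\ \ge\ \frac{\Lambda}{2}\cdot\frac{\kappa'\tau}{2}\,\mathbb E\,Q(-C|\mathbf Z_B)\ \ge\ \frac{\kappa'D^3}{16}.$$

A pattern $S$ extends at most $D^3$ base patterns. Indeed, it reveals only one triangle, and the pivot of each of the three edges lies in every minimal satisfying set contained in $S$. Moreover, $\mu_\rho(S)=\mu_\rho(B)\,(\rho/(1-\rho))^3$. Averaging over $B$ yields

$$\sum_{S\text{ regular}}\mu_\rho(S)\,e(S)\ \ge\ \varepsilon_1:=\Big(\frac{\rho}{1-\rho}\Big)^3\,\frac{\kappa'e^{-8K^3}}{864}. \tag{7}$$

The constant $\varepsilon_1$ does not depend on $T_0$.

*The model cannot recover this loss elsewhere.* Fix a regular $S$. Define $P'$ by replacing $C$ with a uniform sign independent of $\mathbf Y$, and then running the simulation of $\mathbf Z_S$ from $(C,\mathbf Y)$. By Bayes' rule, $h$ is the exact posterior under $P'$. For a predictor $q$, put

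$$g(q)=2-2\sqrt{q(C|\mathbf Z_S)/h(C|\mathbf Z_S)}-I\cdot q(-C|\mathbf Z_S).$$

Under $P'$, the mean of $g(q)$ given $\mathbf Z_S$ is nonnegative. If $I=0$, it equals $2-2\sum_c\sqrt{q(c|\mathbf Z_S)h(c|\mathbf Z_S)}$. If $I=1$, it equals $(1-\sqrt{q(C|\mathbf Z_S)})^2$.

Under both $P$ and $P'$ we have $h(C|\mathbf Z_S)\ge1/(1+3^{T_0})$, so $g$ is bounded. Let $q$ be the circuit of Definition 1 with accuracy $\eta'$. Then $g(q)$ can be simulated from $(C,\mathbf Y)$ in size $n^{O(\log n)}$. Its means under $P$ and $P'$ differ by $o(1)$, uniformly in $S$, since otherwise comparing its values for the two labels would predict $C$ from $\mathbf Y$. Replacing $q$ by $Q$ changes the mean under $P$ by $O(\sqrt{\eta'})$, with a constant depending only on $T_0$. Using $\log x\ge2-2/\sqrt x$, we conclude that

$$L_S(Q)-L_S(h)\ \ge\ \mathbb E\,g(Q)+e(S)\ \ge\ e(S)-O(\sqrt{\eta'})-o(1).$$

For irregular $S$, the difference is at least $-\log2$. Choose $T_0$ large and then $\eta'$ small. By (6) and (7), $L_{\mu_\rho}(Q)-L_{\mu_\rho}(h)\ge\varepsilon_1/2$ for large $n$. □

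*Proof of* **Theorem 4**. (a) For $S\in\mathcal S$, let $Q_S$ set all features outside $S$ to $\bot$ and draw the rest from $Q_0(\mathbf z_S)h(c|\mathbf z_S)$. With $\eta=\varepsilon/J$, define

$$Q=\eta\,Q_0+\frac{1-\eta}{J}\sum_{S\in\mathcal S}Q_S.$$

The likelihood bound follows from $Q\ge\eta Q_0$. For any pattern $B$ and any $\mathbf z_B$ without $\bot$,

$$Q(c,\mathbf z_B)=Q_0(\mathbf z_B)\Big(\eta\,Q_0(c|\mathbf z_B)+\frac{1-\eta}{J}\sum_{S\in\mathcal S,\ S\supseteq B}\mathbb E_{Q_0}\big[h(c|\mathbf Z_S)\,\big|\,\mathbf z_B\big]\Big).$$

If $B\in\mathcal S$, only $S=B$ contributes to the sum. The posterior then gives $h$ the weight $(1-\eta)/(1-\eta+\varepsilon)\ge1-\varepsilon$. In general, the posterior is a mixture whose weights depend only on $B$. It is estimated to any constant accuracy by sampling a constant number of components and completions. By averaging, the sampled components and coins can be fixed in the circuit for $B$. Hence $Q$ is tractable.

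(b) Start from the data of Theorem 2, and let $\ell$ be a large constant. Replace each of the $\nu\le8m$ bits outside $\mathbf Y$ by $\ell$ uniformly random bits, its *shares*, whose parity is that bit.

For $\mathbf t\in\{1,\dots,\ell\}^\nu$, the pattern $B_{\mathbf t}$ contains everything except share $t_i$ of each bit $i$. Its $\nu(\ell-1)$ shares are uniform and independent of the original data, so Lemma 2 applies. A test pattern consists of $B=B_{\mathbf t}$ and the missing shares of the group $A^a_j$, for uniform $\mathbf t$, $a$ and $j$. Then $C$ is a function of at most $4\ell$ observed features. These patterns form an antichain: if one contains another, both show all shares of the same $R^a_j$, so they have the same size.

Put $\alpha=\kappa/(2\Delta)$, and let $\mathcal D$ be the event that at least $\alpha m$ features equal $\bot$. Outside $\mathcal D$, at most $\kappa m/2$ groups of block $-C$ contain a $\bot$. So at least $\kappa m/2$ groups contain no $\bot$ and violate their clause. The derivation of (5) now gives

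$$\mathbb E\,Q(-C,\text{ not }\mathcal D\,|\,\mathbf Z_B)\le64\,\mathrm{err}_\mu(Q)/\kappa,$$

where the expectation includes $\mathbf t$. Suppose that $\mathrm{err}_\mu(Q)<\varepsilon:=\kappa/512$. By Lemma 2, $\varphi=Q(\mathcal D|\mathbf Z_B)$ then has mean at least $1/4-1/8=1/8$.

A fixed state in $\mathcal D$ has no $\bot$ inside $B_{\mathbf t}$ for at most a fraction $\ell^{-\alpha m}$ of all $\mathbf t$. Since the observed shares are uniform given $\mathbf Y$, summing over their states gives

$$\mathbb E\,Q(\mathbf Z_B)\le2^{-\nu(\ell-1)},\qquad \mathbb E\,[Q(\mathbf Z_B)\,\varphi]\le2^{-\nu(\ell-1)}\,\ell^{-\alpha m}.$$

Apply Jensen's inequality to $Q(\mathbf Z_B)(1+\ell^{\alpha m}\varphi)$. By concavity, $\log(1+\ell^{\alpha m}\varphi)\ge\varphi\,\alpha m\log\ell$ for $\varphi\in[0,1]$. Together with $Q(C,\mathbf Z)\le Q(\mathbf Z_B)$, this yields

$$\mathrm{nL}(Q)\ \ge\ \big(\nu(\ell-1)-1\big)\log2+\frac{\alpha m}{8}\log\ell.$$

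We have $N\le\nu(\ell-1)+11m$. For a large constant $\ell$, the right-hand side therefore exceeds $(N+1)\log2$ by at least $m$. Since $N\le(8\ell+3)m$, we may take $\beta=1/(8\ell+3)$. □

*Proof of* **Proposition 1**. We use a sunflower-type sparsification (cf. Gopalan et al., 2013). We claim that every family $\mathcal F$ of sets of size at most $k$ has a subfamily $\mathcal F'$, of size bounded in terms of $k$, $\rho$ and $\eta$, with the following property. Under every admissible $\mu$, the pattern contains a member of $\mathcal F$ but none of $\mathcal F'$ with probability at most $\eta$.

We use induction on $k$. The claim is trivial if $\mathcal F$ is empty or contains $\emptyset$. Let $t=\lceil\rho^{-k}\log(1/\eta)\rceil$. If $\mathcal F$ has $t$ disjoint members, keep them. The pattern contains none of them with probability at most $(1-\rho^k)^t\le\eta$. Otherwise, the union of a maximal disjoint subfamily has fewer than $kt$ elements and meets every member. For each such element $i$, sparsify $\{A\setminus\{i\}:i\in A\in\mathcal F\}$ with error $\eta/(kt)$, and add $i$ back. The union bound proves the claim.

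Apply the claim to the families $\{A:|A|\le k,\ H(C|\mathbf Z_A)\le j\varepsilon/2\}$ for $j=1,\dots,\lceil2/\varepsilon\rceil$, with total error $\varepsilon/2$. Let $U$ be the union of all kept sets. With probability at least $1-\varepsilon/2$,

$$L_S(Q)=H(C|\mathbf Z_{S\cap U})\le H_k(S)+\varepsilon/2.$$

Otherwise $L_S(Q)\le\log2<1$. The likelihood bound follows from $Q_0(\mathbf z_{U^c})\ge Q_0(c,\mathbf z)$. □
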